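# WHICH SECOND MOMENT MINIMIZES THE EXPECTED MAXIMUM EDIT RESPONSE?

Claude

*Autonomous unpublished manuscript*

## Abstract

Limiting the largest response of an edit over $M$ unrelated probes is a nonquadratic problem. The covariance formula solves it for all targets and budgets only under spherical symmetry. We prove that in high dimension a quadratic rule suffices without any symmetry. Take any whitened probe laws whose squared projections are uniformly integrable, and any fixed budget. Then one reweighted second-moment matrix gives a closed-form placement whose risk at a typical target is within a factor $1+o(1)$ of the optimum. The targets may follow any centered, normalized law with a dimension-free Poincaré inequality. An explicit convex program determines the optimal risk and the loss of covariance placement. For isotropic targets, that loss vanishes at all budgets exactly when the probes of each length are asymptotically isotropic. For uniform targets the budget may also grow with the dimension $n$, up to $\exp(n^c)$ under sub-Weibull tails. The result tolerates directional anisotropy $n^{1/4}$, up to logarithmic factors, and this exponent is sharp.

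## 1 Introduction

ROME and MEMIT (Meng et al., 2022; 2023) store one activation matrix and place each edit by a linear solve. Anonymous (2027) evaluates this placement by the expected maximum response over $M$ probes. That paper proves that covariance is optimal for all targets and budgets if and only if the symmetrized whitened law is spherical. It finds real activations far from spherical, and improves on covariance by solving a linear program for each edit in a 32-dimensional slice.

This leaves the full-dimensional problem open. Does the expected maximum require a new optimization for each target, or are the editors storing the wrong matrix? We show that, for typical targets in high dimension, a change of matrix captures the whole gain.

- **One matrix attains the optimum.** A reweighted second moment, chosen before the target is seen, is asymptotically as good as the best direction for that target. The probes need no symmetry, independence, convexity or concentration of length.
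- **A necessary and sufficient condition for covariance.** We compute the limiting loss of covariance placement and determine when it vanishes. Sphericity is replaced by a second-moment condition on each sphere.
- **Growing budgets and a sharp anisotropy exponent.** For budgets $\exp(n^{o(1)})$, the result tolerates anisotropy $n^{1/4-\delta}$. At anisotropy $n^{1/4+o(1)}$, every linear rule can lose an unbounded factor.

## 2 Problem Setup

We use the whitened feasible coordinates of Anonymous (2027). A probe $X\in\mathbb R^n$ satisfies $\mathbb E XX^\top=I$ and need not be centered. With iid copies $X_i$, the risk of a direction $z$ and the optimal risk at a target $a$ are

$$R_M(z)=\mathbb E\max_{i\le M}|z^\top X_i|,\qquad R_M^*(a)=\min_{a^\top z=1}R_M(z).$$

A positive definite matrix $G$ defines the placement $z_G=G^{-1}a/(a^\top G^{-1}a)$. Covariance placement is $z_I$, with risk ratio $\kappa_M(a)=R_M(z_I)/R_M^*(a)$.

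All laws are indexed by $n$. Limits are taken as $n\to\infty$, and limits of functions of $a$ hold in probability. The Euclidean norm is $\|\cdot\|$, and $g,g_1,g_2,\dots$ are standard normal variables independent of everything else.

**Probe and target assumptions.** **(A1) Probes:** the variables $(u^\top X)^2$, over all $n$ and all unit $u$, are uniformly integrable. **(A2) Targets:** $a$ is independent of the probes and centered. Its covariance is $T^2$, where $T\succeq0$ and $\operatorname{tr}T^2=n$. It satisfies $\operatorname{Var}f(a)\le C_P\,\mathbb E\|\nabla f(a)\|^2$ for all smooth $f$, with $C_P$ independent of $n$.

Any bounded projection moment of order above two gives (A1), so polynomial tails are allowed. The Poincaré inequality in (A2) holds for the uniform law on the sphere of radius $\sqrt n$ and for uniformly Lipschitz images of standard Gaussians. It also holds for log-concave laws with bounded covariance (Bizeul et al., 2026).

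## 3 When a Second Moment is Optimal

For an $n\times n$ matrix $B$, define

$$S_M(B)=\mathbb E\max_{i\le M}|g_i|\,\|B^\top X_i\|,\qquad s_M=\min_{\operatorname{tr}(TB)=1}S_M(B).\tag{1}$$

The functional $S_M$ is a norm, so (1) is a convex program. It sees the target law only through $T$.

**Theorem 1 (Second-moment sufficiency in high dimension).** *Assume (A1) and (A2), and fix $M$. There are bounded positive functions $\omega=\omega_n$ and deterministic positive definite matrices*

$$G=\mathbb E\big[\omega(\|TG^{-1}X\|)\,XX^\top\big]\tag{2}$$

*such that*

$$\frac{R_M(z_G)}{R_M^*(a)}\to1,\qquad \frac{R_M^*(a)}{s_M}\to1,\qquad \kappa_M(a)\Big/\frac{S_M(T)}{n\,s_M}\to1.\tag{3}$$

The comparison in (3) is with every feasible direction, however it depends on the target.

The weight is explicit. Let $F$ be the distribution function of $|g|\,\|TG^{-1}X\|$. Up to a cutoff at small responses and a small added constant,

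$$\omega(r)\ \propto\ r^{-1}\,\mathbb E\big[\,|g|\,F(r|g|)^{M-1}\big].$$

At $M=1$ this discounts long probes. At larger budgets it favors probes that are likely to produce the maximum. Lemma 5 gives the exact construction.

The proof is by duality. The optimality equation of (1) says that a certain average of probes has linear part proportional to $a$. We show that this average nearly lies in the dual unit ball of $R_M$, and that its nonlinear part vanishes.

**Preservation keys and batches.** Given $k_n=o(n)$, one can choose $G$ so that the result survives any $k_n$ preservation constraints independent of the target. Minimizing $z^\top Gz$ under the gain and preservation constraints still gives risk $(1+o(1))R_M^*(a)$ (Section B). In particular, the same matrix serves a given edit in a batch of $o(n)$ independent edits.

**The role of (A1).** Whitening alone is insufficient. If $X$ is uniform on $\{\pm\sqrt n\,e_i\}$ and $a$ is standard Gaussian, then $s_1=\sqrt{2/(\pi n)}$, while $R_1^*(a)=1/(\sqrt n\|a\|_\infty)$.

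### 3.1 When covariance is the right second moment

**Theorem 2 (Covariance sufficiency at typical targets).** *Assume (A1) and (A2) with $T=I$, and put $r=\|X\|/\sqrt n$. Then $\kappa_M(a)\to1$ for every fixed $M$ if and only if, for every bounded continuous $f$,*

$$\big\|\mathbb E\big[f(r)\,(XX^\top-r^2I)\big]\big\|_{\rm HS}=o(\sqrt n).\tag{4}$$

Thus covariance loses at typical targets only when probes of different lengths occupy different directions. Condition (4) holds when $r\to1$, when length and direction are independent, and when the law is invariant under signed permutations. If the probe law itself satisfies (A2), then (A1) holds and $r\to1$. Covariance is then asymptotically optimal at a target that is itself an independent probe.

For an example with a loss, split the coordinates into halves. With probability $\alpha\le1/2$, let $X$ be $\alpha^{-1/2}$ times a standard Gaussian on the first half. Otherwise, let it be $(1-\alpha)^{-1/2}$ times one on the second half. By averaging, $B$ in (1) can be taken scalar on each half. This gives

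$$\kappa_1(a)\to\frac{\sqrt\alpha+\sqrt{1-\alpha}}{2\sqrt\alpha},$$

which equals $2$ at $\alpha=0.1$.

## 4 Budgets that grow with the dimension

Now let $M=M_n$ and drop (A1). Measure anisotropy by

$$V_M=\frac{\max_{\|u\|=1}\|u^\top X\|_{L^q}}{\min_{\|u\|=1}R_M(u)},\qquad q=\log(Mn).$$

This is a moment version of the directional variation $C_M$ of Anonymous (2027), and $C_M\le eV_M$.

**Theorem 3 (Growing budgets).** *Let $a$ be standard Gaussian, so that its direction is uniform and $T=I$. If*

$$V_M^4\,\log^4(Mn)\,\log^5n=o(n),\tag{5}$$

*then there are matrices of the form (2) for which (3) holds.*

Suppose all unit projections have sub-Weibull-$\theta$ scale at most a fixed $K$, meaning $\mathbb E\exp((|u^\top X|/K)^\theta)\le2$. Their $L^1$ norms are then bounded below, and $V_M\le C_{K,\theta}\,q^{1/\theta}$. Theorem 3 therefore covers every budget $M\le\exp(n^\alpha)$ with $\alpha<\theta/(4+4\theta)$, under arbitrary dependence between coordinates.

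### 4.1 Where every linear rule falls short

**Theorem 4 (Sharpness).** *Fix $\delta\in(0,1)$, let $n^{10}\le M\le\exp(n^{1-\delta})$, and let $a$ be standard Gaussian. There are whitened symmetric laws with*

$$V_M^4\log M\le Cn\log^2n$$

*such that, for every sequence of deterministic matrices $Q$,*

$$\frac{R_M\big(Qa/(a^\top Qa)\big)}{R_M^*(a)}\to\infty.$$

*Zero gain counts as infinite risk. If $0<\theta<2$ and $\log M\ge n^\alpha$ for some $\alpha>\theta/(4-\theta)$, these laws have bounded sub-Weibull-$\theta$ scale.*

For $n^{10}\le M\le\exp(n^{o(1)})$, Theorems 3 and 4 place the threshold at $V_M=n^{1/4+o(1)}$. We do not determine the sharp power of $\log M$. Under sub-Weibull tails with $\theta<2$, the critical exponent $\alpha$ lies between $\theta/(4+4\theta)$ and $\theta/(4-\theta)$.

## 5 Related work

Typical projections of high-dimensional laws are close to Gaussian scale mixtures (Sudakov, 1978; Diaconis & Freedman, 1984; Dümbgen & Del Conte-Zerial, 2013). This evaluates a given linear rule, but does not bound the risk of its competitors.

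The closest precursor to our lower bound is the almost linearity of conditional means given a random projection (Hall & Li, 1993; Leeb, 2013; Steinberger & Leeb, 2018). Those results use uniform directions and assume that the length concentrates. By Theorem 2, reweighting gains nothing at fixed budgets in that regime.

For an arbitrary norm, the $\ell$-position and $K$-convexity give a linear rule within a factor $O(\log n)$ of optimal on average (Figiel & Tomczak-Jaegermann, 1979; Pisier, 1989). Bizeul (2026) obtains the corresponding bound for convex bodies in isotropic position. For log-concave probes, the centroid-body estimates of Brazitikos (2026, Thm. 7.1) give covariance a constant-factor guarantee for $\log M\le n/\log n$. That budget range is longer than ours. Our results give the factor $1+o(1)$ and do not require log-concavity.

Equation (2) resembles the scatter equations of Maronna (1976) and Tyler (1987), with a different length and a weight set by the budget. Lemma 6 is an approximate form of the feasibility condition of Border (1991). The iterated Poincaré argument follows an idea of Chatterjee (2009) and Bobkov et al. (2017). Bounding low-degree coefficients by hypercontractivity goes back to Kahn et al. (1988).

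## 6 Conclusion

For typical targets in high dimension, a closed-form editor can minimize the expected maximum response. It must weight its stored second moment by probe length and budget. Ordinary covariance is the right choice at all fixed budgets exactly under (4), for isotropic targets. These are asymptotic statements about population risk and random targets. They do not cover searched worst targets, and we report no experiments.

## References

Anonymous. When does covariance minimize the expected maximum edit response? Submission to ICLR, 2027.

P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

S. Bobkov, G. Chistyakov, and F. Götze. Second-order concentration on the sphere. *Commun. Contemp. Math.*, 19, 2017.

K. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59, 1991.

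S. Brazitikos. A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060, 2026.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143, 2009.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12, 1984.

L. Dümbgen and P. Del Conte-Zerial. On low-dimensional projections of high-dimensional distributions. *IMS Collections*, 9, 2013.

T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 33, 1979.

P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 21, 1993.

J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publ. 34, 1999.

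H. Leeb. On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.*, 41, 2013.

R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

K. Meng, D. Bau, A. Andonian, and Y. Belinkov. Locating and editing factual associations in GPT. In *NeurIPS*, 2022.

K. Meng, A. Sen Sharma, A. Andonian, Y. Belinkov, and D. Bau. Mass-editing memory in a transformer. In *ICLR*, 2023.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

L. Steinberger and H. Leeb. On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli*, 24, 2018.

V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 19, 1978.

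D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15, 1987.

**Guide to the appendices.** Section A constructs the matrix and reduces (3) to four limits. Section B proves those limits for fixed budgets, and Section D proves them for growing budgets. Sections C and E prove Theorems 2 and 4.

## A The reweighted matrix and its dual certificate

In Sections A, B and D we divide $X$ by $\ell=\min_{\|u\|=1}R_M(u)$. This preserves the ratios in (3), the form (2), and $V_M$. After this scaling, $\mathbb EXX^\top=\ell^{-2}I$ and $R_M(z)\ge\|z\|$.

Let $\|x\|_*=\max\{z^\top x:R_M(z)\le1\}$ be the dual norm. Then $\|x\|_*\le\|x\|$ and $R_M^*(a)=1/\|a\|_*$. Write $s=s_M$.

For a standard Gaussian vector $\gamma$,

$$\sqrt{2/\pi}\,\|B\|_{\rm HS}\le\mathbb E\|B\gamma\|\le\mathbb ER_M(B\gamma)\le S_M(B).\tag{6}$$

The first inequality is Jensen's inequality in singular coordinates. For the last, let $F_\gamma$ be the distribution function of $|X^\top B\gamma|$ given $\gamma$. Its mean is the distribution function of $|g|\|B^\top X\|$. Now apply $\mathbb EF_\gamma^M\ge(\mathbb EF_\gamma)^M$ to $R_M(B\gamma)=\int_0^\infty(1-F_\gamma^M)$.

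Fix $\varepsilon\in(0,1/10)$. Choose a smooth convex $\chi$ on $[0,\infty)$ with $\chi=0$ on $[0,\varepsilon]$ and $\chi'=1$ on $[2\varepsilon,\infty)$. Then

$$y-2\varepsilon\le\chi(y)\le y\chi'(y)\le y.$$

Given $B$, put $r_x=\|B^\top x\|$ and $Y=r_X|g|$. The distribution function $F$ of $Y$ is continuous on $(0,\infty)$. Define

$$\psi(y)=M\operatorname{sgn}(y)\,\chi'(|y|)\,F(|y|)^{M-1},\qquad \omega_0(r)=\frac{\mathbb E[g\psi(rg)]}{r},\qquad G_0=\mathbb E[\omega_0(r_X)XX^\top],$$

with $\omega_0(0)=0$. We have $|\psi|\le M$ and $0\le\omega_0\le M/\varepsilon$. The variable $\psi(Y)$ is stochastically dominated by $M\Upsilon^{M-1}$, where $\Upsilon$ is uniform on $[0,1]$. In particular, $\mathbb E\psi(Y)\le1$.

If $Y_{\max}$ is the maximum of $M$ independent copies of $Y$, then

$$\mathbb E[Y\psi(Y)]=\mathbb E[Y_{\max}\chi'(Y_{\max})]\in[S_M(B)-2\varepsilon,\ S_M(B)].\tag{7}$$

**Lemma 5 (The matrix).** *Let $B$ minimize*

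$$J(B)=\mathbb E\,\chi\Big(\max_{i\le M}|g_i|\|B^\top X_i\|\Big)+\frac\varepsilon2\|B\|_{\rm HS}^2\quad\text{subject to}\quad\operatorname{tr}(TB)=1/s.$$

*Put $G=G_0+\varepsilon I$. Then $G$ has the form (2), and $B=QT$ for $Q=\eta G^{-1}$ and a scalar $\eta$. Moreover,*

$$1\le S_M(B)\le1+3\varepsilon,\qquad\|B\|_{\rm HS}\le2,\qquad(1-2\varepsilon)s\le\eta\le2s,$$

$$\|Q\|_{\rm op}\le2s/\varepsilon,\qquad QG_0Q\preceq(4s^2/\varepsilon)I.\tag{8}$$

*Proof.* The functional $J$ is strictly convex and coercive. By (6), the rescaled minimizer of (1) has $J\le1+\varepsilon$. Hence $S_M(B)\le1+3\varepsilon$, and (6) gives $\|B\|_{\rm HS}\le2$. The constraint gives $S_M(B)\ge1$.

Almost surely, the maximum in $J$ is zero or is attained at one index. Dominated convergence therefore gives $\nabla J(B)=G_0B+\varepsilon B$. The Lagrange equation is $GB=\eta T$. Pairing it with $B$ gives

$$\eta/s=\mathbb E[Y\psi(Y)]+\varepsilon\|B\|_{\rm HS}^2\in[1-2\varepsilon,\ 1+7\varepsilon].$$

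The bounds (8) follow from $G\succeq\varepsilon I$ and $QG_0Q\preceq\eta Q$. Finally, (2) holds with $\omega(t)=\omega_0(\eta t)+\varepsilon\ell^2$. □

For any symmetric $Q$, form $\psi$ and $G_0$ from $B=QT$ and define

$$v(a)=\mathbb E_X[X\psi(X^\top Qa)],\qquad e(a)=v(a)-G_0Qa,$$

$$W(a)=\int_0^M\Big|\Pr\nolimits_X\big(|\psi(X^\top Qa)|>b\big)-\Pr\big(\psi(Y)>b\big)\Big|\,db.$$

**Lemma 6 (Dual feasibility).** *For every $a$, $\ \|v(a)\|_*\le1+\sqrt{W(a)}+W(a)$.*

*Proof.* Put $\beta(u)=1-(1-u)^M$, so that $\beta(u)\ge Mu/(1+Mu)$. Let $\mathcal A$ be a probe event of probability $u$. Then

$$\mathbb E_X\big[|\psi(X^\top Qa)|\mathbf 1_{\mathcal A}\big]\le W+\int_0^M\min\{u,\Pr(M\Upsilon^{M-1}>b)\}\,db=W+\beta(u).$$

The same expectation is at most $Mu$. If $Mu\le\sqrt W$, then $Mu\le(1+\sqrt W)\beta(u)$. Otherwise, $W\le(\sqrt W+W)\beta(u)$. In both cases the expectation is at most $(1+\sqrt W+W)\beta(u)$.

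Take $\mathcal A=\{|z^\top X|>t\}$ and integrate over $t>0$. This gives $z^\top v\le(1+\sqrt W+W)R_M(z)$ for every $z$. □

**Lemma 7 (Reduction).** *Assume (A2) and $s\to0$. Suppose that, for each fixed $\varepsilon$, the matrix of Lemma 5 satisfies*

$$W(a)\to0,\qquad\|e(a)\|_*\to0,\qquad\big(R_M(Qa)-S_M(QT)\big)_+\to0.\tag{9}$$

*Suppose also that $R_M(a)/S_M(T)\to1$. Then (3) holds when $\varepsilon=\varepsilon_n$ tends to zero slowly enough.*

*Proof.* Since $G_0Q=\eta I-\varepsilon Q$, we have

$$\eta a=v(a)+\varepsilon Qa-e(a).$$

With probability tending to one, $\|Qa\|\le R_M(Qa)\le2$. Lemma 6 and (9) then give $\eta\|a\|_*\le1+2\varepsilon+o(1)$.

The gain $a^\top Qa$ has mean $1/s$ and variance at most $4C_P\|B\|_{\rm HS}^2$. Thus $s\,a^\top Qa\to1$. With probability tending to one,

$$(1-5\varepsilon)s\le R_M^*(a)\le R_M(z_G)=\frac{R_M(Qa)}{a^\top Qa}\le(1+4\varepsilon)s.$$

A diagonal choice of $\varepsilon_n$ proves the first two limits in (3). The Poincaré inequality gives $\|a\|^2/n\to1$. The third limit follows because $R_M(z_I)=R_M(a)/\|a\|^2$. □

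## B Fixed budgets: proof of Theorem 1

Constants here may depend on $M$, $\varepsilon$ and the bounds in (A1) and (A2). By (A1), $\ell$ is bounded away from zero and infinity. We use three consequences of the probe assumptions.

1. Cauchy–Schwarz gives $\|\mathbb E[Xh(X)]\|\le C\|h(X)\|_{L^2}$.
2. For uniformly bounded $h$, $\|\mathbb E[h(X)XX^\top]\|_{\rm op}$ tends to zero with $\mathbb E|h(X)|$, uniformly in $n$.
3. For an independent copy $X'$, the variables $(X^\top X')^2/n$ are uniformly integrable.

For the third, note that $\|X\|^2/n$ is an average of squared projections, so it is uniformly integrable. The remaining factor $(X^\top X'/\|X\|)^2$ satisfies (A1) conditionally on $X$.

By (6) and Cauchy–Schwarz, $c\sqrt n\le S_M(T)\le C\sqrt n$. Hence $s\le S_M(T)/n\le C/\sqrt n$. Let $Q$ be either the matrix of Lemma 5 or $I/S_M(T)$. In both cases,

$$\|Q\|_{\rm op}\le C/\sqrt n,\qquad\mathbb E\|Qa\|^2\le4.$$

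Write $y_x=x^\top Qa$. This variable has mean zero and variance $r_x^2$.

**Probe averages are almost affine in the target.** Fix $K$. Let $|h|\le1$, with $h(x)=0$ when $\|x\|^2>Kn$. Let $f,f',f''$ be bounded uniformly in $n$, and put $w(a)=\mathbb E_X[Xh(X)f(y_X)]$. Then

$$\|\nabla^2w\|_{\rm HS}^2\le\|Q\|_{\rm op}^4\big\|\mathbb E_X[h(X)f''(y_X)X^{\otimes3}]\big\|_{\rm HS}^2\le C\,\mathbb E\Big[\frac{(X^\top X')^2}{n}\min\Big\{K,\frac{|X^\top X'|}{n}\Big\}\Big].$$

By item 3, this tends to zero uniformly in $a$ and $h$. Apply the Poincaré inequality first to the entries of $\nabla w$, and then to those of $w(a)-(\mathbb E\nabla w)a$. We obtain

$$\mathbb E\big\|w(a)-\mathbb Ew-(\mathbb E\nabla w)a\big\|^2\to0,\qquad \mathbb E\nabla w=\mathbb E_X\big[h(X)\,\mathbb E_af'(y_X)\,XX^\top\big]Q.\tag{10}$$

**Responses are almost Gaussian.** Pair (10) with $Qa$ and take expectations. This gives

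$$\mathbb E_X\Big[h(X)\,\mathbb E_a\big(y_Xf(y_X)-r_X^2f'(y_X)\big)\Big]\to0.$$

On $\{\|x\|^2\le Kn\}$, choose $h$ to be the sign of the inner expectation. Take $f(y)=\cos ty$ and $f(y)=\sin ty$, and put $\varphi_x(t)=\mathbb E_ae^{ity_x}$. Uniformly for bounded $t$,

$$\mathbb E_X\big[|\varphi_X'(t)+tr_X^2\varphi_X(t)|;\ \|X\|^2\le Kn\big]\to0.$$

For $t\ge0$, an integrating factor gives

$$|\varphi_x(t)-e^{-t^2r_x^2/2}|\le\int_0^t|\varphi_x'(u)+ur_x^2\varphi_x(u)|\,du.$$

Since $K$ is arbitrary, $\mathbb E_X|\varphi_X(t)-e^{-t^2r_X^2/2}|\to0$. Also, by the Poincaré inequality and item 1,

$$\operatorname{Var}_a(\mathbb E_Xe^{ity_X})\le Ct^2\|Q\|_{\rm op}^2\to0.$$

Laws with a common second-moment bound form a compact set in the Wasserstein distance $d_1$. On that set, closeness of characteristic functions implies closeness in $d_1$. The second moments here, $r_X^2$ and $\ell^{-2}\|Qa\|^2$, are bounded in probability. Hence

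$$d_1\big(\mathcal L(y_X\mid X),\,N(0,r_X^2)\big)\to0,\qquad d_1\big(\mathcal L(y_X\mid a),\,\mathcal L(r_Xg)\big)\to0\tag{11}$$

in probability.

**Verification of (9).** Since $F$ is a mixture of half-normal distribution functions, $|F^{(j)}(y)|\le C_jy^{-j}$. So $\psi,\psi',\psi''$ are bounded uniformly in $n$. Gaussian integration by parts gives $\omega_0(r)=\mathbb E\psi'(rg)$.

The quantity $W$ is the $d_1$ distance between the images under $|\psi|$ of the last two laws in (11). Thus $W\to0$. The expected maximum of $M$ absolute values is $M$-Lipschitz in $d_1$, so $R_M(Qa)-S_M(QT)\to0$. For $Q=I/S_M(T)$, this is the last hypothesis of Lemma 7.

It remains to bound $e$. Use (10) with $f=\psi$ and $h=\mathbf 1\{\|x\|^2\le Kn\}$. Item 1 gives $\|v-w\|\le C/\sqrt K$. Since $\psi$ is odd, item 1 and the first limit in (11) give $\mathbb Ew\to0$. Finally,

$$\mathbb E\nabla w-G_0Q=\mathbb E_X\Big[\big(h(X)\,\mathbb E_a\psi'(y_X)-\omega_0(r_X)\big)XX^\top\Big]Q.$$

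By (11) and item 2, the matrix multiplying $Q$ tends to zero in operator norm when $n\to\infty$ and then $K\to\infty$. Therefore $\mathbb E\|e(a)\|^2\to0$, and Lemma 7 applies. □

**Preservation constraints.** Condition on $k_n$ constraint vectors. The constrained quadratic placement is proportional to $z'=Q^{1/2}\Pi Q^{1/2}a$, where $\Pi$ is an orthogonal projection of corank at most $k_n$. For fixed $\varepsilon$,

$$\mathbb E\|z'-Qa\|^2\le C_Pk_n\|Q\|_{\rm op}^2\to0.$$

The risk therefore changes by $o(1)$. The gain changes by $o(\sqrt n)$, which is $o(1/s)$. The bounds in Lemma 7 persist, and the same diagonal argument applies.

## C Covariance sufficiency: proof of Theorem 2

Here $\mathbb EXX^\top=I$. By Theorem 1, $\kappa_M(a)\to1$ exactly when

$$\min_{\operatorname{tr}B=n}S_M(B)\big/S_M(I)\to1.\tag{12}$$

Let $D_f$ be the matrix in (4). It is symmetric and traceless, with $\|D_f\|_{\rm op}\le2\|f\|_\infty$. In both directions it suffices to argue along a further subsequence of an arbitrary subsequence.

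**Sufficiency.** Take a minimizer $B$ in (12). We may assume $B\succeq0$, since replacing $B$ by $(BB^\top)^{1/2}$ preserves $S_M$ and cannot lower the trace. By (6), $\|B\|_{\rm HS}\le C\sqrt n$.

Put $\xi=X^\top BX/n$. Both $\xi$ and $r^2$ are convex combinations of squared projections, so they are uniformly integrable. Pass to a limit $(\bar r,\bar\xi)$ in distribution. Condition (4) gives

$$\mathbb E[f(r)(\xi-r^2)]=\operatorname{tr}(BD_f)/n\to0.$$

Hence $\mathbb E[\bar\xi\mid\bar r]=\bar r^2$.

Cauchy–Schwarz gives $\|BX\|/\sqrt n\ge\xi/r$, where the quotient is defined as zero at $r=0$. This quotient is lower semicontinuous. Fatou's lemma and conditional Jensen's inequality yield

$$\liminf\frac{S_M(B)}{\sqrt n}\ge\mathbb E\max_i|g_i|\frac{\bar\xi_i}{\bar r_i}\ge\mathbb E\max_i|g_i|\bar r_i=\lim\frac{S_M(I)}{\sqrt n}.$$

The limit is positive because $\mathbb E\bar r^2=1$. This proves (12).

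**Necessity.** Fix $f$ and put $\zeta=X^\top D_fX/\|X\|^2$, with $\zeta=0$ at $X=0$. This variable is bounded, and

$$\|(I+tD_f)X\|\le\|X\|(1+t\zeta+Ct^2).$$

Pass to a limit $(\bar r,\bar\zeta)$. Let $\bar Y=\bar r|g|$ have distribution function $\bar F$. Since $D_f$ is traceless, (12) implies that

$$t\longmapsto\mathbb E\max_{i\le M}\bar Y_i(1+t\bar\zeta_i+Ct^2)$$

has a local minimum at zero. Positive ties have probability zero, so differentiation gives

$$\mathbb E\big[\bar\zeta\,\bar Y\,\bar F(\bar Y)^{M-1}\big]=0\qquad\text{for all }M\ge1.$$

The function $\bar F$ is strictly increasing on $(0,\infty)$, and polynomials are dense in $C[0,1]$. Hence $\mathbb E[\bar\zeta\mid\bar Y]=0$ on $\{\bar Y>0\}$. In terms of densities,

$$\mathbb E\big[\bar\zeta\,\bar r^{-1}e^{-y^2/(2\bar r^2)};\ \bar r>0\big]=0\qquad\text{for all }y>0.$$

Uniqueness of Laplace transforms gives $\mathbb E[\bar\zeta\mid\bar r]=0$ on $\{\bar r>0\}$. Therefore

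$$\|D_f\|_{\rm HS}^2/n=\mathbb E[f(r)r^2\zeta]\to\mathbb E[f(\bar r)\bar r^2\bar\zeta]=0.\qquad\square$$

## D Growing budgets: proof of Theorem 3

Put $N=Mn=e^q$, $\nu=\log n$, $L=V_M$ and $\Delta=L^4q^4\nu^5/n\to0$. Constants here depend only on $\varepsilon$.

After the scaling of Section A, $\|z^\top X\|_{L^q}\le L\|z\|$. Hence $\|z\|\le R_M(z)\le eL\|z\|$, and Minkowski's inequality bounds the $L^q$ norm of $\|X\|$ by $L\sqrt n$. For large $n$ we have $1/e\le L\le n^{1/4}$ and $2\le\nu\le q\le n^{1/4}$.

Since $|g|\|X\|$ has the law of $|a^\top X|$, we get $S_M(I)\le M^{1/q}\|a^\top X\|_{L^q}\le CL\sqrt n$. Let $Q$ be either the matrix of Lemma 5 or $I/S_M(I)$. By (6) and (8),

$$s\le CL/\sqrt n\to0,\qquad\|Q\|_{\rm op}\le CL/\sqrt n.$$

The function $R_M(Qa)$ has Lipschitz constant at most $CL^2/\sqrt n$, so its variance tends to zero. Together with (6), this proves the last limit in (9).

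### D.1 Hermite coefficients and overlaps

Let $U_\lambda$ multiply the degree-$k$ Hermite component by $\lambda^k$. Hypercontractivity states that

$$\|U_\lambda f\|_{L^2}\le\|f\|_{L^{1+\lambda^2}},\qquad0<\lambda\le1,$$

on Gaussian space of any dimension (Nelson, 1973).

Let $f:\mathbb R\to[-M,M]$ have orthonormal Hermite coefficients $\hat f_k$, and put $\tilde m_f=\mathbb E|f(g)|+N^{-20}$. Interpolation gives $\|f\|_{L^{1+1/q}}\le e^{21}\tilde m_f$. Hence $\sum_kq^{-k}\hat f_k^2\le C\tilde m_f^2$. For two such functions $f,h$ and $q|t|\le1$, Cauchy–Schwarz gives

$$\sum_{k\ge j}|t|^k|\hat f_k\hat h_k|\le C(q|t|)^j\,\tilde m_f\tilde m_h.\tag{13}$$

Call $x$ *active* if $r_x\ge\varepsilon/(10\sqrt q)$. For other $x$,

$$\Pr(\psi(r_xg)\ne0)\le2N^{-50}.$$

Inactive probes therefore contribute $O(N^{-20})$ to $W$ and $e$ in $L^2$. We omit them from all probe averages in the Hermite expansions below.

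For active $x,x'$, put $u_x=Qx/r_x$ and $\rho=u_x^\top u_{x'}$. For orthonormal Hermite polynomials $h_k$,

$$\mathbb E_a[h_j(u_x^\top a)h_k(u_{x'}^\top a)]=\mathbf 1_{j=k}\,\rho^k.$$

Let $A=e^{40}\nu$, and let $H$ be a deterministic matrix with $0\preceq H\preceq I$. We take $H=0$ until it is chosen in Section D.3. Call an active pair *regular* if

$$|(Qu_x)^\top x'|\le AL\|Q\|_{\rm op},\qquad|(Hx)^\top x'|\le AL\|Hx\|.$$

A regular pair satisfies

$$|\rho|\le\rho_0:=C\nu\sqrt q\,L^2/\sqrt n,\qquad\nu q\rho_0\le C\sqrt\Delta\to0.\tag{14}$$

By Markov's inequality, independent probes form an irregular pair with probability at most $2A^{-q}=2N^{-40}\nu^{-q}$. Hölder's inequality then gives

$$\nu^\nu M^2\,\mathbb E\big[\|X\|\|X'\|;\ \text{irregular}\big]\le2\nu^\nu M^2L^2nA^{1-q}=O(N^{-30}).\tag{15}$$

### D.2 Dual feasibility and the covariance risk

For $b\ge0$, the function $t\mapsto\mathbf 1\{|\psi(r_xt)|>b\}$ is even. Expand it in Hermite polynomials and use (13) with $j=2$ on regular pairs. This gives

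$$\operatorname{Var}_a\Pr\nolimits_X\big(|\psi(X^\top Qa)|>b\big)\le C(q\rho_0)^2\big(\Pr(\psi(Y)>b)+N^{-20}\big)^2+CN^{-40}.$$

The mean of this conditional probability is $\Pr(\psi(Y)>b)$. Take square roots, integrate over $b\in[0,M]$, and use $\mathbb E\psi(Y)\le1$. Minkowski's inequality gives $\mathbb EW^2\to0$.

For $Q=I/S_M(I)$, equation (7) and Lemma 6 now give

$$1-2\varepsilon\le\mathbb E[(Qa)^\top v(a)]\le\mathbb E\big[R_M(Qa)(1+\sqrt W+W)\big]=\mathbb ER_M(Qa)+o(1).$$

The mean of $R_M(Qa)$ is at most one, its variance tends to zero, and $\varepsilon$ is arbitrary. Thus $R_M(a)/S_M(I)\to1$.

### D.3 The nonlinear remainder

Now let $Q$ be the matrix of Lemma 5. Write $\hat\psi_k(x)$ for the Hermite coefficients of $t\mapsto\psi(r_xt)$. Put $m(x)=\mathbb E|\psi(r_xg)|$ and $\tilde m=m+N^{-20}$. Then $m\le M$ and $\mathbb Em(X)\le1$.

The even coefficients vanish. The degree-one term of $\psi(x^\top Qa)$ is $\omega_0(r_x)x^\top Qa$. Consequently,

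$$e(a)=\sum_{k\ge3}\mathbb E_X\big[X\hat\psi_k(X)h_k(u_X^\top a)\big].$$

Split this sum into $e_{\rm lo}$, with $k\le\nu$, and $e_{\rm hi}$, with $k>\nu$.

**High degrees.** Hölder's inequality gives $\mathbb E[\|X\|\tilde m(X)]\le CL\sqrt n$. By (13) and (15),

$$\mathbb E\|e_{\rm hi}\|^2\le CL^2n\,(q\rho_0)^\nu+O(N^{-30})\to0.$$

**Low degrees.** Here we must use the dual norm itself. Choose a measurable $z(a)$ with

$$R_M(z)\le1,\qquad z^\top e_{\rm lo}=\|e_{\rm lo}\|_*.$$

Then $\|z\|\le1$. Put $U=U_{1/\sqrt\nu}$, acting in the variable $a$, and set

$$H=\big(\mathbb E[(Uz)(Uz)^\top]\big)^{1/2}\preceq I.$$

We claim that

$$\mathbb E\big[\tilde m(X)\|HX\|\big]\le C,\qquad\operatorname{tr}H\le C\sqrt q/s.\tag{16}$$

Fix $a$. For $t\ge2$, Markov's inequality gives $\Pr(\max_i|z^\top X_i|>t)\le1/2$. This probability is therefore at least $\frac M2\Pr(|z^\top X|>t)$. Integrating gives

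$$M\,\mathbb E_X(|z^\top X|-2)_+\le2.$$

Put $\tau=1+1/\nu$. Split at $|z^\top X|=e^2L$, and use the $L^q$ bound above this level. We obtain

$$M\,\mathbb E_X(|z^\top X|-2)_+^\tau\le2(e^2L)^{1/\nu}+M(e^2L)^\tau N^{-2}\le C.$$

Let $Z(x)$ be the $L^\tau$ norm in $a$ of $(|z^\top x|-2)_+$. We have shown that $M\,\mathbb EZ(X)^\tau\le C$. Hypercontractivity gives

$$\|Hx\|=\|U(z^\top x)\|_{L^2}\le2+Z(x).$$

The first bound in (16) follows from $Z\le1+Z^\tau$, $m\le M$ and $\mathbb Em\le1$. The same estimate on $Z$ gives $\mathbb E\max_i\|HX_i\|\le C$. Hence $S_M(H)\le C\,\mathbb E\max_i|g_i|\le C\sqrt q$. By (1), $s\operatorname{tr}H\le S_M(H)$, which proves (16).

The vector $Uz$ lies almost surely in the range of $H$, and $\mathbb E[(Uz)^\top H^\dagger Uz]=\operatorname{tr}H$. Self-adjointness of $U$ and Cauchy–Schwarz give

$$\begin{aligned}(\mathbb E\|e_{\rm lo}\|_*)^2&=\big(\mathbb E[(Uz)^\top U^{-1}e_{\rm lo}]\big)^2\\&\le\operatorname{tr}H\cdot\mathbb E\Big[X^\top HX'\sum_{3\le k\le\nu}(\nu\rho)^k\hat\psi_k(X)\hat\psi_k(X')\Big].\end{aligned}\tag{17}$$

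Irregular pairs contribute $o(1)$, by (15) and $\operatorname{tr}H\le n$. By (13) and (14), regular pairs contribute at most

$$CAL\,(\nu q)^3\rho_0\ \mathbb E\big[\|HX\|\,\tilde m(X)\,\tilde m(X')\,\rho^2\big]$$

to the expectation in (17).

Since $\psi$ vanishes on $[-\varepsilon,\varepsilon]$, we have $m(x)\le r_x^2\omega_0(r_x)/\varepsilon$. Thus (8) gives

$$\mathbb E\big[m(X')\rho^2\mid X\big]\le\varepsilon^{-1}u_X^\top QG_0Qu_X\le Cs^2.$$

The added term $N^{-20}$ in $\tilde m(X')$ contributes $o(1)$ to (17). Using (16), we conclude that

$$(\mathbb E\|e_{\rm lo}\|_*)^2\le C\,\frac{\sqrt q}{s}\cdot\nu L\,(\nu q)^3\rho_0\cdot s^2+o(1)\le C\Delta+o(1)\to0.$$

All hypotheses of Lemma 7 hold. □

## E A counterexample at the threshold: proof of Theorem 4

**The law.** Put

$$p=\log M,\qquad\nu=\log n,\qquad d=\lceil\sqrt{np}\rceil,\qquad k=\lfloor p/(4\nu)\rfloor,\qquad\Lambda=\sqrt{d\nu}.$$

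For large $n$ we have $k\nu\asymp p$, $2d\le n$ and $d/k\ge n^{\delta/2}$. Write $z=(z_1,z_2)\in\mathbb R^d\times\mathbb R^{n-d}$. Define $X$ as a mixture of three laws.

- With probability $M^{-1/2}$, it is $\Lambda/\sqrt k$ times a uniform $k$-sparse sign vector in the first block.
- With probability $M^{-1/2}$, it is $\Lambda/\sqrt p$ times a standard Gaussian in the second block.
- Otherwise, it is a centered Gaussian whose covariance makes $\mathbb EXX^\top=I$.

Since $\Lambda^2M^{-1/2}\to0$, the last covariance is $I+o(1)$ in operator norm.

There are at most $(2d)^k\le M^{1/4}$ sparse vectors. Any given one therefore appears among $M$ probes with probability tending to one. Let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest absolute coordinates. Treating the three components separately gives

$$R_M(z)\asymp\sqrt p\,\|z\|+\frac{\Lambda}{\sqrt k}\|z_1\|_{(k)}+\Lambda\|z_2\|.\tag{18}$$

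As $q\asymp p$, unit projections have $L^q$ norm at most $C\Lambda$. Thus $V_M\le C\Lambda/\sqrt p$, which gives $V_M^4\,p\le Cn\nu^2$.

If $p\ge n^\alpha$ with $\alpha>\theta/(4-\theta)$, then $\Lambda^\theta=o(p)$ and $(\Lambda|g|/\sqrt p)^\theta\le o(1)(p+g^2)$. The two rare components contribute at most $Ce^{-p/2+o(p)}$ to $\mathbb E\exp(|u^\top X|^\theta)$. The sub-Weibull scale is therefore bounded.

**A nonlinear placement.** The direction $z=(\operatorname{sgn}a_1,0)$ has risk at most $C\sqrt{pd}$ by (18). Its gain exceeds $d/2$ with probability tending to one. Hence

$$R_M^*(a)\le C\sqrt{p/d}.\tag{19}$$

**Every linear placement.** Let $z=Qa$. The $O_P$ bounds below are uniform in $Q$ and may depend on $\delta$. By (18) and $n/d\le d/p$,

$$|a_2^\top z_2|=O_P(\sqrt n/\Lambda)\,R_M(z)=O_P\big(\sqrt{d/(p\nu)}\big)\,R_M(z).\tag{20}$$

Let $Q_1$ consist of the first $d$ rows of $Q$, and put $\mu=\mathbb E\|Q_1a\|_{(k)}$. If $\mu=0$, then $z_1=0$, so assume $\mu>0$.

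Conjugating $Q$ by a signed permutation of the first block preserves $\mu$. Averaging these conjugates turns $Q_1a$ into $(d^{-1}\sum_{i\le d}Q_{ii})a_1$. Splitting that block into $k$ groups gives $\mathbb E\|a_1\|_{(k)}\ge c_\delta k\sqrt\nu$. By convexity,

$$|\mathbb E\,a_1^\top z_1|=\Big|\sum_{i\le d}Q_{ii}\Big|\le\frac{C_\delta\,d\mu}{k\sqrt\nu}.$$

Let $b$ be the vector of row norms of $Q_1$. Jensen's inequality gives $\|b\|_{(k)}\le\sqrt{\pi/2}\,\mu$. The standard deviation of $a_1^\top z_1$ is therefore at most

$$\sqrt2\,\|b\|\le C\mu\,(1+\sqrt d/k)=o\big(d\mu/(k\sqrt\nu)\big).$$

A norm of a nonzero Gaussian vector falls below $t$ times its mean with probability at most $Ct$ (Latała, 1999). Thus $\mu=O_P(1)\|z_1\|_{(k)}$. By (18),

$$|a_1^\top z_1|=O_P\Big(\frac{d}{\Lambda\sqrt{k\nu}}\Big)R_M(z)=O_P\big(\sqrt{d/(p\nu)}\big)\,R_M(z).$$

Together with (19) and (20), this gives

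$$\frac{R_M^*(a)\,|a^\top Qa|}{R_M(Qa)}=O_P\big((\log n)^{-1/2}\big).$$

The risk ratio of every linear rule therefore tends to infinity. □
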